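# How Many Roll-Outs per State Does Max-Aggregation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with several suboptimal oracles would like to match the state-wise maximum of their values. Existing guarantees for this benchmark depend on approximating the oracles' value functions. We determine what roll-outs alone can achieve when the policy class contains the max-aggregation policy. Suppose each of $n$ episodes may end with $m$ oracle roll-outs from one state. For $K\ge2$ oracles, $A\ge4$ actions, horizon $T$, and budgets $n$ from polynomial to exponential, the minimax shortfall is, up to universal constants,

$$\min\left\{1,\ \frac{T\log A}{\log n}\sqrt{\frac{K}{m\min\{m,\log n\}}}\right\}.$$

Reaching shortfall $\epsilon$ with polynomially many samples therefore takes $\widetilde\Theta(KT^2/\epsilon^2)$ roll-outs *from the same state*. If the learner may branch at every state, the factor $K$ can be removed: we give a polynomial-sample algorithm that matches the benchmark without ever comparing two oracles at a state. The factor $T^2/\epsilon^2$ remains necessary once there are logarithmically many oracles and actions.

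## 1 Introduction

Interactive imitation learning (IL) avoids global exploration by letting an oracle finish the learner's trajectories. With one oracle, a single roll-out gives an unbiased value estimate, so AggreVaTe [2] needs no value function class and never has to revisit a state.

For several oracles, Cheng, Kolobov and Agarwal [1] proposed the benchmark $f^{\max}(s)=\max_kV^k(s)$. Their algorithm MAMBA competes with it up to a bias term caused by errors in the estimate of $f^{\max}$. Later work selects oracles actively to reduce this error [3], or assumes a regression oracle for the values [4].

When the values cannot be learned, the remaining option is to run several roll-outs from one state. This raises two questions. (a) How many are needed, given that data can also be pooled across states? (b) Must the learner estimate $f^{\max}$ in order to compete with it? Our contributions are as follows.

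1. We find the minimax shortfall for roll-in/roll-out with $m$ roll-outs per episode, simultaneously in $n,m,K,T$ and $A$ (Theorem 1). The lower bound covers every algorithm, including any choice of MAMBA's lookahead parameter and any rule for selecting oracles.
2. We show that a learner that grows trees can match $f^{\max}$ without estimating it. Its effort per state is only logarithmic in $K$ (Theorem 2).
3. We prove that such a learner must still revisit some state $\widetilde\Omega(T^2/\epsilon^2)$ times, even if the oracles are known constant policies (Theorem 3).

## 2 Background: Interactive IL with Repeated Roll-Outs

**MDPs and oracles.** We consider MDPs with horizon $T$, $A\ge2$ actions, initial distribution $d_0$, and a finite state space of unrestricted size. States include the time. Rewards are nonnegative and sum to at most one along any trajectory. The $K$ oracles are Markov policies with values $V^1,\dots,V^K$, available only during training.

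**The benchmark.** Let $Q^{\max}(s,a)=r(s,a)+\mathbb E[f^{\max}(s')\mid s,a]$. A *max-aggregation policy* $\pi^{\max}$ is any policy greedy for $Q^{\max}$. Since $\max_aQ^{\max}(s,a)\ge V^k(s)$ for every $k$, any block of consecutive steps from $s$, with total reward $R$ and final state $s'$, satisfies [1]

$$\mathbb E_{\pi^{\max}}[R+f^{\max}(s')\mid s]\ge f^{\max}(s).\tag{1}$$

The learner knows a finite class $\Pi$ of deterministic policies containing some $\pi^{\max}$. It may output any policy $\hat\pi$, possibly randomized or history-dependent. Writing $f(d)=\mathbb E_{s\sim d}f(s)$, its *shortfall* is $f^{\max}(d_0)-\mathbb E V^{\hat\pi}(d_0)$.

**Two protocols.**

- In the **star protocol**, the learner has $n$ episodes. In each it acts until a time of its choice, then runs up to $m$ independent roll-outs of adaptively chosen oracles from the current state. The protocol of [1] has $m=1$.
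- In the **tree protocol** of width $m$, the learner makes $n$ queries. A query either draws a root from $d_0$ or adds a child to a node with fewer than $m$ children, using the learner's action or an oracle's.

Our algorithms do not observe oracle actions, while our lower bounds allow it. Logarithms are natural, and $c,C$ and all implied constants are universal. Theorems 1 and 3 concern budgets in the range

$$(AKTm)^{C}\le n\le A^{cT}.\tag{2}$$

## 3 The Minimax Price of Max-Aggregation

**A natural baseline.** Best-arm identification with $m$ roll-outs estimates $f^{\max}(s)$ to accuracy about $\sqrt{K/m}$. One-step policy improvement pays this error $T$ times. Our main theorem says exactly how much better one can do.

**Theorem 1.** *Let $K\ge2$ and $A\ge4$, and assume (2). In the star protocol, the minimax shortfall over instances with $\pi^{\max}\in\Pi$ and $|\Pi|\le A^T$ is*

$$\Theta\left(\min\left\{1,\ \frac{T\log A}{\log n}\sqrt{\frac{K}{m\min\{m,\log n\}}}\right\}\right).$$

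For fixed $A$, a small fixed target shortfall, and $2\le K\le T^2$, this gives four regimes. The upper bound $O(T)$ comes from importance sampling whole trajectories.

| Roll-outs per state | Logarithm of the number of episodes needed |
|---|---|
| $m\le\sqrt K$ | $\Theta(T)$ |
| $\sqrt K\le m\le(KT^2)^{1/4}$ | $\Theta(T\sqrt K/m)$ |
| $(KT^2)^{1/4}\le m\le KT^2/\log^3T$ | $\Theta\big((KT^2/m)^{1/3}\big)$ |
| $m\ge KT^2/\log^3T$ | $O(\log T)$ |

### 3.1 Max-aggregation with Signed Estimators

After randomized rounding, a roll-out of oracle $k$ from $s$ is a flip of a coin with heads probability $p_k=V^k(s)$. Averaging over episodes removes variance but not bias, so we trade the first for the second. Define

$$\beta(m,\ell)=\min\left\{1,\sqrt{\frac{K}{m\min\{m,\ell\}}}\right\},$$

and note that $\beta(m,\ell)\ge1/m$.

**Proposition 1.** *For all $m,\ell\ge1$, there is an estimator $X$ using at most $m$ adaptive flips such that $|X|\le e^\ell$ and $|\mathbb EX-\max_kp_k|=O(\beta(m,\ell))$ for all $p\in[0,1]^K$.*

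For $\ell=m$ the bias is $O(\sqrt K/m)$, which can be small even though most oracles are never consulted. The upper bound of Theorem 1 takes $\ell\asymp\log n$ and improves the policy in blocks of about $\log n/\log A$ steps.

### 3.2 Hiding a Loss in Every Block

One pair of indistinguishable priors on $p$ hides a loss of order $\beta$. It is harder to hide this loss repeatedly. Redrawing $p$ independently would violate (1) at states where $\max p$ is unusually large. We instead construct priors whose maxima agree *in law* from one block to the next.

**Proposition 2.** *Let $K\ge2$ and $m,\ell\ge1$. There is $h\in[c\beta(m,\ell),1/8]$ with the following property. For every integer $1\le J\le1/(2h)$, there are finitely supported distributions $\mu_1^\pm,\dots,\mu_J^\pm$ on $[0,1]^K$ and $\nu_1,\dots,\nu_{J+1}$ on $[1/2,7/8]$ such that:*

1. *$\max p$ has law $\nu_j$ under $\mu_j^+$ and law $\nu_{j+1}$ under $\mu_j^-$.*
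2. *$\nu_j$ stochastically dominates $\nu_{j+1}$, and their means differ by $h/6$.*
3. *No adaptive test with $m$ flips distinguishes $p\sim\mu_j^+$ from $p\sim\mu_j^-$ with advantage above $e^{-\ell}$.*

Appendix A places a combination lock in each block. A wrong action in block $j$ replaces $\mu_j^+$ by $\mu_j^-$, and the learner cannot tell which action was wrong.

## 4 Deficit Search: Policy Improvement without Comparing Oracles

### 4.1 Removing the Dependence on the Number of Oracles

Divide the horizon into $J$ blocks of length $L$, the last possibly shorter. A distribution $P$ on $\Pi$ defines a policy $\hat\pi$ that follows a fresh draw from $P$ in each block. At block boundaries, define its *deficit* $D=f^{\max}-V^{\hat\pi}$.

**Lemma 1.** *For each $j$, let $s_j$ be any state at the start of block $j$. Let $U_j(\pi)$ be the expected return from $s_j$ of following $\pi$ in block $j$ and $\hat\pi$ afterwards. With $s'$ denoting the state at the end of the block,*

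$$\sum_{j\le J}\big(U_j(\pi^{\max})-\mathbb E_{\pi\sim P}U_j(\pi)\big)\ge D(s_1)+\sum_{j<J}\big(D(s_{j+1})-\mathbb E_{\pi^{\max}}[D(s')\mid s_j]\big).$$

Online learning controls the left side, which involves no oracle. It therefore suffices to find states whose deficit is at least roughly average. One oracle that beats the learner certifies a large deficit, and we can find such a certificate by trying a random oracle at each of many states.

To *probe* a node, choose one oracle uniformly at random, roll out it and $\hat\pi$ repeatedly, and return its average return minus that of $\hat\pi$.

**Algorithm 1 (Deficit Search).** Start with $P$ uniform and repeat for $N$ rounds:

1. Draw $b_0$ roots and probe each. Let $s_1$ be the one with the largest result.
2. For $j=1,\dots,J-1$, grow a tree of depth $L$ from $s_j$, with $b$ children per action at each internal node. Probe its leaves, and let $s_{j+1}$ be the one with the largest result.
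3. From each $s_j$, run one fresh trajectory with uniform actions in block $j$ and $\hat\pi$ afterwards. Form the importance-weighted estimate $\hat U_j(\pi)$ for each $\pi\in\Pi$.
4. Update $P$ by exponential weights with gains $\sum_j\hat U_j$.

Output the policy $\hat\pi$ of a uniformly random round.

**Theorem 2.** *For every $\epsilon\in(0,1)$, Algorithm 1 with suitable parameters has shortfall at most $\epsilon$. It makes $\operatorname{poly}(A,K,T,1/\epsilon,\log|\Pi|)$ queries, runs at most one oracle from each node, and has width*

$$m=O\Big(\big((T/\epsilon)^2+(AT/\epsilon)^{3/2}\big)\log(AKT/\epsilon)\Big).$$

### 4.2 The Dependence on the Horizon Remains

**Theorem 3.** *Assume (2) and $\min\{A,K\}\ge C\log n$. Every learner in the tree protocol of width $m$ has shortfall*

$$\Omega\left(\min\left\{1,\frac{T\log A}{\sqrt m\,\log^{5/2}n}\right\}\right)$$

*on some instance with $\pi^{\max}\in\Pi$ and $|\Pi|\le A^T$. Each oracle in this instance always plays one known action.*

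In this range, for polynomial budgets, small $\epsilon$ and $A\le(T/\epsilon)^{1/3}$, the optimal width is thus $\widetilde\Theta(T^2/\epsilon^2)$.

## 5 Discussion

**Limitations.** Our results are statistical, and both algorithms enumerate $\Pi$. The hard instances have value functions that do not generalize across states, so the bounds are consistent with guarantees that assume learnable values. In the tree protocol, the logarithmic factors and the case $\min\{A,K\}=o(\log n)$ remain open.

**Summary.** The bias term in the guarantee of [1] reflects an information-theoretic cost. With roll-outs from one state per episode, Theorem 1 determines that cost. Branching along the roll-in removes its polynomial dependence on the number of oracles, but not its dependence on the horizon.

## Broader Impact

These are mathematical results about sampling protocols, and we foresee no direct societal effect.

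# Appendix

## A MDP Examples for Sections 3 and 4

**Common structure.** We call $A'\ge A/2$ of the actions *digits* and the rest *exits*. Set $L=\lceil4\log n/\log A'\rceil$. By (2), $L=O(\log n/\log A)$ and $L\le T/2$. A secret word $\theta$ of $L$ digits is drawn uniformly, so any guess is correct with probability at most $n^{-4}$.

The first $JL\le T-2$ steps form $J$ blocks. The correct digit at position $i$ of any block is $\theta_i$. An action *pays $v$* if it ends the decision process with eventual reward one with probability $v$, and zero otherwise.

A *lock state* has a hidden flag in $\{+,-\}$, a hidden vector $p$, and a hidden key $y\in\{0,1\}$. The key is drawn uniformly and afresh at every step. We call $\max p$ the *level*. The initial flag is $+$, and a digit acts in two stages:

1. If the flag is $+$ and the digit is wrong, the flag becomes $-$ and the level is lowered as specified below. Otherwise both stay the same.
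2. Suppose the digit ends block $j$. If the flag is now $+$, or if $j=J$, it pays the current level. Otherwise block $j+1$ begins at the same level with flag $+$.

In both examples, $f^{\max}$ equals the level and every exit has $Q^{\max}$ at most the level. The correct digit preserves the level, so it is greedy. For each word, let $\Pi$ contain the policy that repeats that word at lock states and plays a fixed exit $e_1$ elsewhere. Then $\pi^{\max}\in\Pi$ and $|\Pi|\le A^T$. Ties are inessential: giving the correct digit an arbitrarily small chance of paying one makes it uniquely greedy.

**The star example.** Take the priors of Proposition 2 with $\ell=4\log n$ and

$$J=\min\{\lfloor1/(2h)\rfloor,\lfloor(T-2)/L\rfloor\}.$$

Initially $p\sim\mu_1^+$. The vector changes only on two occasions:

- When the flag becomes $-$ in block $j$, the level passes through a kernel that maps $\nu_j$ to $\nu_{j+1}$ and never increases it. Such a kernel exists by stochastic dominance. Then $p$ is drawn from $\mu_j^-$ conditioned on the new level.
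- When block $j+1$ begins, $p$ is drawn from $\mu_{j+1}^+$ conditioned on the level.

There are two exits, $e_0$ and $e_1$. At a lock state, $e_{1-y}$ pays zero and $e_y$ leads to an *exit state* with the same $p$. There $e_1$ pays one and every other action pays zero. Oracle $k$ plays $e_y$ at lock states. At exit states it plays $e_1$ with probability $p_k$ and $e_0$ otherwise. Thus $V^k=p_k$ at both kinds of state.

**The tree example.** Take $K'$, $h$ and the priors $\alpha_v^\pm$ from Lemma 3 in Section C.5. Set

$$J=\min\{\lfloor1/(4h)\rfloor,\lfloor(T-2)/L\rfloor\},\qquad v_j=3/4-jh.$$

In block $j$, the level is $v_j+h$ under flag $+$ and $v_j$ under flag $-$. Every lock state draws a fresh $p\sim\alpha_{v_j}^\pm$ according to its flag.

There are $2K'$ exits, indexed by $(y',k)$. Exit $(y',k)$ pays $p_k$ if $y'=y$ and zero otherwise. For each exit, one oracle always plays it. Any remaining oracles are duplicates.

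**Hiding the latent state.** The time and the kind of state are visible. For each time and kind, make $M$ copies of every latent state and name the copies by a uniformly random bijection. Each initial draw and each transition selects a uniform copy.

Consider training followed by one evaluation episode, with at most $n'$ sampled states in total. A copy repeats with probability at most $n'^2/M$. Until then, names are sampled without replacement, independently of the latent states. Up to total variation $2n'^2/M$, the names are therefore independent noise that the learner could generate itself. We choose $M$ to make this error at most $n^{-3}$, and ignore names from now on. In particular, exiting during evaluation earns at most $1/2$, because the key is unknown.

## B Additional Notes on Related Work

Combination locks hidden by random observations are standard in policy learning lower bounds [5, 6]. Li [7] uses blocks with a repeated secret word, together with blockwise importance sampling, to obtain $\exp(\Theta(\sqrt T))$ sample complexity under reset distributions. We use these devices too. Those works do not quantify the number of revisits to a state.

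For a population of single coins with $m$ flips each, Vinayak et al. [8], building on work of Tian, Kong and Valiant, obtain the rates $1/m$ and $1/\sqrt{m\log n}$ by polynomial approximation and moment matching. Degree–weight trade-offs for the Boolean OR function appear in [9]. Our rate $\beta(m,\ell)$ combines both phenomena for adaptively sampled noisy coins.

The recursion in Proposition 1 is a polynomial version of the interleaved amplification and verification of [10], and its sampling rule is quasi-probability simulation [11]. Proposition 2 starts from the OR-composition theorem of [12]. Deficit Search combines the online-learning reduction of [1, 2] with sparse sampling [15] and selection in the spirit of [16].

## C Proofs

We use four published results.

- **Median elimination** [14]. Among $g$ coins, $O(g\eta^{-2}\log(1/\delta))$ flips find one within $\eta$ of the best with probability at least $1-\delta$, for $\delta\le1/2$.
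- **Jackson's theorem.** An $H$-Lipschitz function on $[0,1]$, with $H\ge1$, is uniformly within $1/6$ of a polynomial of degree $O(H)$.
- **Approximate degree** ([12, Theorem 1] with [13]). For some $c_0>0$ and all $B,N\ge1$, a polynomial within $1/3$ of $\mathrm{OR}_B\circ\mathrm{MAJ}_{2N-1}$ on all Boolean inputs has degree at least $c_0N\sqrt B$.
- **Exponential weights** [17, Theorem 2.2]. On any $N$ gain vectors in $[0,G]^\Pi$, the regret with the appropriate step size is at most $G\sqrt{N\log|\Pi|/2}$.

For a polynomial, $\|\cdot\|$ is the sum of the absolute coefficients. For a signed measure, it is the total absolute mass.

### C.1 Proof of Proposition 1

A *signed coin of price $(m,\ell)$* is a procedure that uses at most $m$ flips and outputs a real $X$ with $|2X-1|\le e^\ell$, whose mean lies in $[0,1]$ for every $p$. In particular, $|X|\le e^\ell$. Signed coins compose in two ways.

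*Polynomial rule.* Let signed coins have means $q_i$ and prices $(m_i,\ell_i)$. Suppose a polynomial $F$ has degree $d_i$ in variable $i$, and $F(q)\in[0,1]$ for all $p$. Draw $d_i$ independent copies of coin $i$, and replace each power by a product of distinct copies. This gives mean $F(q)$ at price

$$\Big(\sum_id_im_i,\ \sum_id_i\ell_i+\log(1+2\|F\|)\Big).$$

*Adaptive rule.* Consider an ideal algorithm that tosses ordinary coins with the means of given signed coins and outputs $Y\in[0,1]$. If the prices sum to at most $(m,\ell)$ on every path, then $\mathbb EY$ is the mean of a signed coin of that price.

To see this, simulate each toss by drawing $X$ and setting $S=|X|+|1-X|=\max\{1,|2X-1|\}$. Report heads with probability $|X|/S$. Multiply a running weight $W$, initially one, by $S\operatorname{sgn}X$ on heads and by $S\operatorname{sgn}(1-X)$ on tails. The weighted probabilities of heads and tails are $\mathbb EX$ and $1-\mathbb EX$. Hence $\frac12+W(Y-\frac12)$ has the required mean and magnitude.

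**Step 1: testing one coin.** Let $0\le v<v+\eta\le1$, and let $1\le H\le1/\eta$ be an integer. Put $b=\lceil(H\eta)^{-2}\rceil$, so that $1/H\le\eta\sqrt b\le\sqrt2/H$.

The laws $\mathrm{Bin}(b,v)$ and $\mathrm{Bin}(b,v+\eta)$ have total variation distance $\Omega(1/H)$. Indeed, at $t=b^{-1/2}$ the characteristic function $(1+q(e^{it}-1))^b$ has squared modulus at least $3/4$. Its argument has derivative $b\sin t/|1+q(e^{it}-1)|^2\in[\frac45\sqrt b,\frac43\sqrt b]$ in $q$. The two arguments thus differ by an amount between $4/(5H)$ and $\pi$.

By monotonicity of the likelihood ratio, an upper-tail event attains this distance. Its probability $u(p_k)$ is nondecreasing in $p_k$. Apply Jackson's theorem to the ramp equal to $1/6$ below $u(v)$ and $5/6$ above $u(v+\eta)$. The resulting $F:[0,1]\to[0,1]$ has degree $O(H)$, and expanding in shifted Chebyshev polynomials gives $\|F\|\le e^{O(H)}$.

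The polynomial rule now gives a signed coin of price $O(1/(H\eta^2),H)$. Its mean is at most $1/3$ if $p_k\le v$ and at least $2/3$ if $p_k\ge v+\eta$.

**Step 2: testing the maximum.** Let $v+2\eta\le1$ and $0<\kappa\le\sqrt K/\eta$. We construct a signed coin of price $O(K/(\kappa\eta^2),\kappa)$ whose mean is at least $3/4$ if $\max p\le v$ and at most $1/4$ if $\max p\ge v+2\eta$.

For $\kappa<1$, median elimination followed by sampling does this at price $(O(K/\eta^2),0)$. For $\kappa\ge1$, put

$$B=\min\{K,\lfloor\kappa^2\rfloor\},\qquad H=\max\{1,\lfloor\kappa/\sqrt K\rfloor\},\qquad M=\frac{K}{BH\eta^2}.$$

Then $\sqrt B\,H\asymp\kappa$. Split the coins into $B$ nearly equal groups and choose one uniformly. Select a candidate from it by median elimination, with accuracy $\eta$ and confidence $1/2$. This costs $O(M)$ flips, because either $H=1$ or the groups are singletons and no flips are needed.

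Test the candidate in rounds $i=0,1,\dots$. Round $i$ takes a majority of $O(i+1)$ ideal tosses of the Step 1 coin, with error at most $8^{-i-1}$ when $p_k\notin(v,v+\eta)$. Let $q_r$ be the overall probability of passing rounds $0,\dots,r$. It is nonincreasing in $r$, and by the adaptive rule it has price $O((r+1)^2)\cdot(M,H)$. Moreover,

$$\max p\le v\ \Rightarrow\ q_r\le8^{-r-1},\qquad\quad\max p\ge v+2\eta\ \Rightarrow\ q_r\ge\frac1{4B}.$$

Define

$$Z_0=1,\qquad u_r=4^rq_rZ_r,\qquad Z_{r+1}=Z_r(1-u_r).$$

We have $u_0=q_0\in[0,1]$, and inductively $0\le u_{r+1}\le4u_r(1-u_r)\le1$. Thus $Z_r\in[0,1]$ for every $p$.

Let $R$ be least with $4^R\ge16B$. If $\max p\le v$, then $Z_R\ge1-\sum_r4^rq_r\ge3/4$. If $\max p\ge v+2\eta$, then $u_R\le1$ gives $Z_R\le4B/4^R\le1/4$.

As a polynomial, $Z_R$ has degree $2^{R-1-r}$ in $q_r$ for $r<R$. Also $\|Z_{r+1}\|\le2^{2r+1}\|Z_r\|^2$, so $\log\|Z_R\|=O(2^R)$. Since $\sum_r2^{-r}(r+1)^2$ converges, the polynomial rule gives price $O(\sqrt B)\cdot(M,H)$, as required.

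**Step 3: locating the maximum.** Let $0<\delta<1$ and $\kappa\le\sqrt K/\delta$, and round $\delta$ down to a power $(2/3)^I$. Starting from $[0,1]$, perform steps $j=I,\dots,1$. At step $j$ the current interval is $[a,a+\Delta_j]$, where $\Delta_j=(3/2)^j\delta$. Use Step 2 with

$$v=a+\Delta_j/3,\qquad\eta=\Delta_j/6,\qquad\kappa_j=(2/3)^j\kappa.$$

Take a majority of $O(j)$ ideal tosses. Keep the lower two thirds of the interval on heads and the upper two thirds on tails. Finally, output the midpoint.

The maximum first leaves the interval at step $j$ with probability at most $2^{-j}$. The expected error is therefore at most $\delta+\sum_j2^{-j}\Delta_j\le4\delta$. Step $j$ has price $O(j(2/3)^j)\cdot(K/(\kappa\delta^2),\kappa)$. By the adaptive rule, we obtain bias at most $4\delta$ at price $(C_1K/(\kappa\delta^2),C_1\kappa)$ for a constant $C_1$.

Choose $\kappa=\min\{m,\ell\}/C_1$ and $\delta=\sqrt{C_1K/(m\kappa)}$, which satisfy $\kappa\le\sqrt K/\delta$. If $\delta\ge1$, output zero instead. ∎

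### C.2 Proof of Proposition 2

We first show that adaptive tests are close to polynomials of low degree.

**Lemma 2.** *Fix an adaptive test with $m$ flips, $v\in[1/2,3/4]$, and an integer $1\le d\le m$. Take $B$ disjoint groups of $g$ coins, and put $w=\min\{1/8,c_1\sqrt{gd/m}\}$ for a small universal $c_1$. In each group $i$, independently give one uniformly random coin heads probability $v+wx_i$. All other coins have heads probability $v$. Let $F(x)$ be the acceptance probability, on the domain $[-1,1]^B$ if $g=1$ and $\{0,1\}^B$ otherwise. Then $F$ is uniformly within $e^{-d/2}$ of a polynomial of degree at most $d$, with no error if $d=m$.*

*Proof.* Let $\mathbb E_0$ denote expectation when all heads probabilities equal $v$. For a flip $Y$, put $\xi=(Y-v)/(v(1-v))$. Under $\mathbb E_0$ it has conditional mean zero, and $|\xi|\le4$. Let $k_t$ be the coin used in flip $t$.

If $g=1$, define $\mathcal L_x(z)=\prod_t(1+zwx_{k_t}\xi_t)$, with $x_k=0$ for ungrouped coins. Otherwise let $\rho_k=\prod_{t:k_t=k}(1+w\xi_t)$, let $\bar\rho_i$ be its average over group $i$, and define

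$$\mathcal L_x(z)=\prod_i\big(1+zx_i(\bar\rho_i-1)\big).$$

In both cases $\mathcal L_x(1)$ is the likelihood ratio of the transcript. The degree in $z$ is at most $m$, and the coefficient of $z^j$ has degree at most $j$ in $x$. We claim that for complex $z$ with $|z|=2$,

$$\mathbb E_0|\mathcal L_x(z)|\le\exp(O(mw^2/g)).\tag{3}$$

For $g=1$, conditioning on one flip at a time gives $\mathbb E_0|\mathcal L_x(z)|^2\le(1+64w^2)^m$.

For $g>1$, let $\phi(u)=\big(|1+z(u-1)|^2+(u-1)^2\big)^{1/2}$. Direct calculation gives

$$\phi(1)=1,\qquad\phi(u)\ge\max\{5^{-1/2},|u-1|\},\qquad0\le\phi''\le5/\phi^3.$$

Hence $u^2\phi''(u)=O(1)$ for $u>0$. Since $|w\xi|\le1/2$, Taylor's theorem shows that flipping coin $k$ increases $\phi(\rho_k)$ by $O(w^2)$ in conditional expectation.

Let $\Phi_i\ge5^{-1/2}$ be the average of $\phi(\rho_k)$ over group $i$. One flip changes at most one $\Phi_i$, and in conditional expectation multiplies it by at most $1+O(w^2/g)$. As $|\mathcal L_x(z)|\le\prod_{i:x_i=1}\Phi_i$, inequality (3) follows.

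Choose $c_1$ so that the right side of (3) is at most $e^{d/10}$. By Cauchy's estimate, the coefficient of $z^j$ in $\mathbb E_0[\mathbf 1\{\text{accept}\}\mathcal L_x(z)]$ is at most $2^{-j}e^{d/10}$ in absolute value. Dropping the terms with $j>d$ changes the value at $z=1$ by at most $2^{-d}e^{d/10}\le e^{-d/2}$. If $d=m$, nothing is dropped. ∎

**Parameters.** Put $d=\min\{m,\lceil2\ell\rceil+4\}$.

- If $d\ge c_0\sqrt{K-1}$, take $B=K$, $g=1$ and $N=\lfloor d/(c_0\sqrt{K-1})\rfloor+1$.
- Otherwise take $B=\lfloor(d/c_0)^2\rfloor+2\le K$, $g=\lfloor K/B\rfloor$ and $N=1$.

In both cases $d<c_0N\sqrt{B-1}$. Set $h=w/N$, with $w$ as in Lemma 2. In the first case $w=\Omega(\sqrt{d/m})$ and $N=O(d/\sqrt K)$. In the second, $g=\Omega(K/d^2)$. Either way, $c\beta(m,\ell)\le h\le1/8$.

**A signed measure that moves the maximum one step.** Let $\Gamma=\{-N+1,\dots,N\}/N$ and $\chi(x)=\mathbf 1\{\max x\le0\}$ on $\Gamma^{B-1}$. Substituting $x_i=(|y_i|-N+1)/N$, where $|y_i|$ is the weight of a string of $2N-1$ bits, turns $1-\chi$ into $\mathrm{OR}_{B-1}\circ\mathrm{MAJ}_{2N-1}$. So no polynomial of degree $d$ is within $1/3$ of $\chi$.

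By linear programming duality, some signed measure $\psi$ on $\Gamma^{B-1}$ annihilates all polynomials of degree at most $d$ and satisfies $\|\psi\|\le3$ and $\int\chi\,d\psi=1$. Put

$$\sigma=\psi\otimes(\delta_{1/N}-\delta_0).$$

It also annihilates these polynomials, and $\|\sigma\|\le6$. The last coordinate affects $\max x$ exactly when $\chi=1$. Hence the image of $\sigma$ under $\max$ is $\delta_{1/N}-\delta_0$.

For $v\in[1/2,3/4]$, let $\sigma_v$ be the image of $\sigma$ under the random map $x\mapsto p$ of Lemma 2. Then $\|\sigma_v\|\le6$, its support has $v\le\max p\le7/8$, and its image under $\max$ is $\delta_{v+h}-\delta_v$. By Lemma 2, the acceptance probability $\tau(p)$ of any test with $m$ flips satisfies

$$\Big|\int\tau\,d\sigma_v\Big|\le e^{-\ell},\tag{4}$$

because the left side is zero if $d=m$ and at most $6e^{-d/2}$ otherwise.

**Telescoping.** Let $I=\lfloor1/(4h)\rfloor\ge2$, so that $3I\ge1/(2h)\ge J$. Put $\bar v=1/2+Ih$, $\gamma=1/(6I)$, and

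$$\Sigma=\sum_{i=0}^{I-1}\sigma_{1/2+ih}.$$

The image of $\Sigma$ under $\max$ is $\delta_{\bar v}-\delta_{1/2}$. Its positive and negative parts $\Sigma^\pm$ have equal mass, at most $3I$. Define

$$\mu_j^\pm=\gamma\Sigma^\pm+(J-j)\gamma\,\delta_{(\bar v,\dots,\bar v)}+a_j\,\delta_{(1/2,\dots,1/2)},$$

where $a_j$ makes the total mass one. The first two terms each have mass at most $1/2$, so $a_j\ge0$.

Passing from $\mu_j^+$ to $\mu_j^-$ changes the law of $\max p$ by moving mass $\gamma$ from $\bar v$ to $1/2$. Passing from $\mu_j^+$ to $\mu_{j+1}^+$ does the same. This proves claims 1 and 2, since $\gamma Ih=h/6$. Claim 3 follows from $\mu_j^+-\mu_j^-=\gamma\Sigma$ and (4). ∎

### C.3 Proof of Theorem 1

**Upper bound.** Take $\ell=\frac18\log n$, and use $J=\lceil T/L\rceil$ blocks of length at most $L=\lfloor\log n/(8\log A)\rfloor$. We learn the blocks in order, with $\lfloor n/J\rfloor$ episodes each.

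For block $j$, of length $L_j$, roll in with the policies already chosen and play uniform actions in the block. Then compute the estimator $X$ of Proposition 1 at the resulting state, with $X=0$ at the horizon. Give $\pi$ the score

$$A^{L_j}\,\mathbf 1\{\pi\text{ agrees with the actions in the block}\}\,(R+X),$$

and choose the policy $\pi_j$ with the largest average score. The output $\hat\pi$ follows $\pi_j$ in block $j$.

Let $d^{(j)}$ be the roll-in distribution, and let $U_j(\pi)=\mathbb E_\pi[R+f^{\max}(s')]$ starting from $d^{(j)}$. The expected score is within $O(\beta(m,\ell))$ of $U_j(\pi)$. Scores have magnitude at most $2n^{1/4}$. By Hoeffding's maximal inequality and (2), the expected largest sampling error over $\Pi$ is

$$O\Big(n^{1/4}\sqrt{T\log(2|\Pi|)/n}\Big)=O(1/m)=O(\beta(m,\ell)).$$

By (1), $U_j(\pi^{\max})\ge f^{\max}(d^{(j)})$. Telescoping gives

$$f^{\max}(d_0)-\mathbb EV^{\hat\pi}(d_0)=\sum_j\mathbb E\big[f^{\max}(d^{(j)})-U_j(\pi_j)\big]=O(J\beta(m,\ell)).$$

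The shortfall is also at most one, which proves the upper bound.

**Lower bound.** Use the star example, and append one evaluation episode to training. While the learner plays digits, it observes nothing informative unless it completes a block equal to $\theta$. Given its history and internal randomness, each episode therefore has a fixed planned string of digits.

Suppose no complete block of that string equals $\theta$. By induction using claim 1 of Proposition 2, if the string stops in block $j$, then $p$ has law $\mu_j^+$ or $\mu_j^-$. The rest of the episode can be simulated from at most $m$ flips of $p$. If the string has all $JL$ digits, the episode pays the mean of $\nu_{J+1}$.

Define an ideal experiment in which no block ever succeeds and stopping in block $j$ always uses $p\sim\mu_j^-$. It is independent of $\theta$, so some block played in it equals $\theta$ with probability at most $(n+1)Jn^{-4}$. Until that happens, claim 3 couples each real episode to the ideal one with failure probability at most $n^{-4}$. Including the error from names, the two experiments differ by $O(Jn^{-3})$ in total variation.

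In the ideal evaluation episode, exiting earns at most $1/2$. Playing digits throughout earns the mean of $\nu_{J+1}$, which is $f^{\max}(d_0)-Jh/6\ge1/2$. The average shortfall over instances is thus at least $Jh/6-O(Jn^{-3})$. Since $h\ge c\beta(m,4\log n)\ge c/m$, this is

$$\Omega(Jh)=\Omega(\min\{1,Th/L\}),$$

which is the claimed rate. Some instance attains at least the average. ∎

### C.4 Proofs of Lemma 1 and Theorem 2

**Lemma 1.** We have $\mathbb E_{\pi\sim P}U_j(\pi)=V^{\hat\pi}(s_j)$. Substituting $f^{\max}=V^{\hat\pi}+D$ into (1) gives

$$U_j(\pi^{\max})-V^{\hat\pi}(s_j)\ge D(s_j)-\mathbb E_{\pi^{\max}}[D(s')\mid s_j].$$

Sum over $j$, using $D=0$ at the horizon. ∎

**Theorem 2: parameters and cost.** Set

$$\eta=\frac{\epsilon}{15T},\qquad\Lambda=\lceil C\log(AKT/\epsilon)\rceil,\qquad G=\lceil\sqrt{A/\eta}\rceil\Lambda,$$

and take $b=\lceil6G/\eta\rceil$ and $b_0=\lceil6K\Lambda/\eta\rceil$. Let $L$ be the least positive integer with $G^L\ge K\Lambda$, and let $N=\lceil(3TA^L/\epsilon)^2\log(2|\Pi|)\rceil$. A probe uses $\lceil\Lambda/\eta^2\rceil$ roll-outs of each of its two policies.

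A node has at most $Ab+2\lceil\Lambda/\eta^2\rceil+1$ children, which gives the stated width. Since $Ab\le G^4$ and $G^L\le GK\Lambda$, both $(Ab)^L$ and $N$ are polynomial. So is the number of queries.

**Finding large deficits.** Condition on the history before a round. Any random variable $Y\in[-1,1]$ satisfies

$$\Pr(Y\ge\mathbb EY-\eta)\ge\frac{\eta}{2+\eta}\ge\frac\eta3.\tag{5}$$

For a node $x$ in the tree grown from $s_j$, let $M(x)=\mathbb E_{\pi^{\max}}[D(s')\mid x]$. Call the root *good*. Call a child of a good node $x$ good if it was generated by the action $\pi^{\max}(x)$ and its value of $M$ is at least $M(x)-\eta$.

By (5) and a Chernoff bound, a good internal node has at least $G$ good children, except with probability $e^{-\Lambda/4}$. If this never fails, there are at least $K\Lambda$ good leaves, each with deficit at least $M(s_j)-L\eta$. Except with probability $e^{-\Lambda}$, one of them is probed with an oracle that is best there.

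By Hoeffding's inequality, each probe is within $2\eta$ of $V^k-V^{\hat\pi}\le D$, where $k$ is its oracle, except with probability $4e^{-2\Lambda}$. When none of these failures occurs,

$$D(s_{j+1})\ge\mathbb E_{\pi^{\max}}[D(s')\mid s_j]-(L+4)\eta.$$

The same argument for the roots gives $D(s_1)\ge D(d_0)-5\eta$. By Lemma 1,

$$\sum_j\big(U_j(\pi^{\max})-\mathbb E_{\pi\sim P}U_j(\pi)\big)\ge D(d_0)-5T\eta=D(d_0)-\epsilon/3.\tag{6}$$

A round has $\operatorname{poly}(A,K,T,1/\epsilon,\Lambda)$ failure events. For large $C$, their total probability is at most $\epsilon/(3T+3)$. The left side of (6) is always at least $-T$, so its expectation is at least $D(d_0)-2\epsilon/3$.

**Online learning.** Given the selected states, $\hat U_j$ is unbiased for $U_j$ because it uses a fresh trajectory. The gains lie in $[0,TA^L]$, so the average regret against $\pi^{\max}$ is at most $\epsilon/3$. Taking expectations, the average of $\mathbb ED(d_0)$ over rounds is at most $\epsilon$. This average is the shortfall of the output. ∎

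### C.5 Proof of Theorem 3

A tree can compare a node with its descendants, so $p$ must now be redrawn at every step. We therefore need priors whose maxima are deterministic.

**Lemma 3.** *Let $n\ge7$ and $K'=\lceil40\log n\rceil+1$. There is $h\le1/32$ with $h=\Omega(m^{-1/2}\log^{-3/2}n)$ such that the following holds for every $v\in[1/2,3/4]$. There are finitely supported priors $\alpha_v^+$ and $\alpha_v^-$ on $[0,1]^{K'}$ under which $\max p$ always equals $v+h$ and $v$, respectively. The laws of a table of $m$ flips of every coin differ by at most $n^{-4}$ in total variation.*

*Proof.* Put $d=\min\{m,\lceil10\log n\rceil\}$, take $w$ from Lemma 2 with $g=1$, and let $h=w/(4d^2)$.

Lagrange extrapolation from the $d+1$ Chebyshev extrema of $[v-w,v]$ gives a signed measure $\omega$ with $\int F\,d\omega=F(v+h)$ for all polynomials $F$ of degree at most $d$. Its weights alternate in sign. Testing against the Chebyshev polynomial $\mathsf T_d$ therefore gives

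$$\|\omega\|=\mathsf T_d(1+2h/w)\le\cosh1<2.$$

Let $\alpha=|\omega|/\|\omega\|$ and $\varphi=d\omega/d\alpha$. Then $|\varphi|\le2$ and $\int\varphi\,d\alpha=1$.

Fix $p_{K'}=v$. To define $\alpha_v^+$, set one uniformly chosen other coordinate to $v+h$, and draw the rest independently from $\alpha$.

Now replace the point mass at $v+h$ by $\omega$. With the other coordinates fixed, any event of the table is a test with $m$ flips of the chosen coin. By Lemma 2 with $B=g=1$, the replacement changes its probability by at most $3n^{-5}$. The resulting signed prior is

$$\bar\varphi\cdot\alpha^{\otimes(K'-1)},\qquad\bar\varphi=\frac1{K'-1}\sum_{k<K'}\varphi(p_k).$$

By Hoeffding's inequality, its negative part has mass at most $2e^{-(K'-1)/8}\le2n^{-5}$. Let $\alpha_v^-$ be its normalized positive part, under which $\max p=v$. This changes any probability by at most a further $4n^{-5}$. The total is at most $7n^{-5}\le n^{-4}$. ∎

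Now use the tree example. The assumption on $\min\{A,K\}$ gives $K\ge2K'$ and $A\ge4K'$.

When a lock node is created, draw its table of flips. The table and the key determine the outcomes of all exits taken from that node. Its other children depend on its flag but not on its vector $p$.

In the ideal experiment, no block ever succeeds and every table in block $j$ comes from $\alpha_{v_j}^-$. This experiment is independent of $\theta$. Training and evaluation together complete at most $n+T$ blocks and create at most $n+T$ lock nodes. Couple the tables node by node using Lemma 3, until some completed block equals $\theta$. Including the error from names, the experiments differ by at most $2(n+T)n^{-4}+n^{-3}=O(n^{-3})$.

The ideal evaluation return is at most $\max\{1/2,v_J\}=3/4-Jh$, while $f^{\max}(d_0)=3/4$. Some instance therefore has shortfall at least

$$Jh-O(n^{-3})=\Omega(\min\{1,Th/L\}).$$

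Substituting the bounds on $h$ and $L$ proves the theorem. ∎
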